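\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Horizon-Free Episode Complexity for Richly Constrained\\ Reinforcement Learning in Tabular MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State augmentation turns constraints on accumulated cost (expected cost, Value at Risk, Conditional Value at Risk, worst case) into reward penalties. The extended MDP grows with the budget and exponentially with the number of constraints, and generic learning guarantees grow with it. We show that the number of episodes need not grow at all. Take any MDP with $S$ states, $A$ actions and time-independent transitions. After $O\big(S^2A\,\eps^{-1}\log^2(SA/(\eps\delta))\big)$ episodes, our algorithm returns a model that, with probability $1-\delta$, reproduces the law of the \emph{whole trajectory} to squared Hellinger distance $\eps$ under \emph{every} history-dependent policy. The horizon does not enter this bound, even through a logarithm, and the bound is optimal up to its logarithmic factor.

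Consequently, $\widetilde O(S^2A/\eps^2)$ episodes suffice to solve, to additive error $\eps$, every problem whose objective and constraints are expectations of $[0,1]$-valued functions of the trajectory. There may be any number of constraints, and the budgets in chance constraints are neither rounded nor relaxed. Exploration runs in time polynomial in $S$, $A$, the horizon, $1/\eps$ and $\log(1/\delta)$. It is not required to be safe, and we do not claim that planning in the learned model is efficient.
\end{abstract}

\section{Introduction}

A safety requirement on the cost accumulated in an episode can ask that (a) the cost never exceeds a budget; (b) its mean is within the budget; (c) the budget is exceeded with small probability (Value at Risk, VaR); or (d) the mean excess is small (the form of Conditional Value at Risk, CVaR, used in \cite{jiang}). Jiang, Mai, Varakantham and Hoang \cite{jiang} treat all four with one construction. They append the accumulated cost to the state and penalize the trajectories that go over budget.

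This leaves open what the construction costs a learner who does not know the dynamics. With $K$ integer costs and budgets $c_{max}$, the extended MDP has about $Sc_{max}^K$ states, and \cite{jiang} attributes the failure of Safe DQN on one benchmark to the size of the extended space. Long episodes cause a second difficulty. Over $T$ steps, an error of order $1/\sqrt T$ in one transition probability can turn an almost safe policy into one that almost always violates its budget. We ask whether the number of episodes must depend on $K$, $c_{max}$ or $T$. For finite MDPs with time-independent transitions and normalized criteria, it need not depend on any of them.

\medskip\noindent\textbf{\textit{Related Work:}}
Guarantees for constrained problems usually depend on the horizon. Miryoosefi and Jin \cite{miryoosefi} handle expectation constraints by reward-free exploration, with polynomial dependence on $T$. McMahan and Zhu \cite{mcmahan} learn under almost-sure constraints through the extended MDP, with a bound proportional to $T^3$ and to the number of distinct accumulated costs. CVaR objectives are learned by state augmentation in \cite{wangcvar,ni}, and discounted chance constraints are studied in \cite{lu}.

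For an unconstrained sum of nonnegative rewards bounded by one, Jiang and Agarwal \cite{agarwal} asked whether polynomial dependence on $T$ is necessary. Wang, Du, Yang and Kakade \cite{wdyk} reduced the dependence to a power of $\log T$. For reward-free exploration, introduced in \cite{jin}, Zhang, Du and Ji \cite{zdj} obtained $S^2A\eps^{-2}\,\mathrm{polylog}(SAT/\eps)$ episodes. Li, Wang and Yang \cite{lwy} removed $T$ completely, at the price of a factor $(SA)^{O(S)}$. Zhang, Ji and Du \cite{zjd} gave the first polynomial bound free of $T$, a regret of $\widetilde O(\sqrt{S^9A^3N})$ over $N$ episodes. The last two papers are the closest to ours, and we take from them the idea of reaching a state--action pair and then revisiting it with a stationary policy. Their guarantees concern expected sums of rewards. Applied to an extended MDP, they depend on the number of extended states. We know of no earlier bound free of $T$ for chance constraints or for the law of the trajectory.

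\medskip\noindent\textbf{Contributions:}
All results are for finite MDPs with time-independent transitions. The notation $\widetilde O$ hides logarithms of the displayed parameters and of $1/\delta$, and never of $T$, $K$ or $c_{max}$.
\begin{itemize}
\item We learn the trajectory laws of all policies simultaneously, to squared Hellinger distance $\eps$, from $\widetilde O(S^2A/\eps)$ episodes. There is no additional burn-in term. We also prove that $\Omega(S^2A/\eps)$ episodes are necessary for this task.
\item We deduce that $\widetilde O(S^2A/\eps^2)$ episodes suffice for any number of constraints of types (a)--(d), normalized to $[0,1]$ and met up to additive error $\eps$. The objective and constraints may be chosen after exploration. With no constraints, this removes the horizon from the reward-free bound of \cite{zdj}.
\item Suppose that some policy never violates a budget. Then $\widetilde O(S^2A/(\alpha\eps^2))$ episodes give an $\eps$-optimal policy that is \emph{exactly} feasible for any family of chance constraints with risk levels at least $\alpha$. Under the same assumption, the penalized problem of \cite{jiang} is solved from $\widetilde O((1+\Lambda)S^2A/\eps^2)$ episodes, where $\Lambda$ is the largest penalty and the total reward lies in $[0,1]$.
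\end{itemize}

\section{Constrained Markov Decision Process}

A CMDP has finite sets $\cS$ and $\cA$ of sizes $S$ and $A$, an initial state $s_0$, a transition kernel $p$ that does not depend on time, a reward $r$, a cost $d$ and a budget $c_{max}$. We call $y=(s,a)$ a \emph{pair} and write $p(y)$ for the row $p(\cdot|y)$. An episode produces a trajectory $\tau=(s_0,a_0,\dots,s_T)$ with reward $R(\tau)=\sum_{t<T}\gamma^tr(s_t,a_t)$ and cost $D(\tau)=\sum_{t\le T}d(s_t)$. Policies may be randomized and may depend on the whole history. We write $P_q^\pi$ and $\bbE_q^\pi$ for the law of $\tau$, and the expectation, under policy $\pi$ and kernel $q$. We study
\begin{equation}\tag{\sf\small CMDP}\label{eq:cmdp}
\max_\pi\ \bbE_p^\pi[F_0(\tau)]\quad\text{s.t.}\quad \bbE_p^\pi[F_k(\tau)]\le\alpha_k,\quad k=1,\dots,K,
\end{equation}
where $F_0,\dots,F_K$ are arbitrary functions with values in $[0,1]$ and $\alpha_k\in[0,1]$.

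A VaR constraint is $F_k=\one\{D>c_{max}\}$, and a worst-case constraint is the same with $\alpha_k=0$. These need no assumption on the sign, size or precision of $d$. If $0\le R\le R_{max}$ and $0\le D\le D_{max}$, then the reward, the expected cost and the CVaR constraint correspond to $R/R_{max}$, $D/D_{max}$ and $(D-c_{max})^+/D_{max}$. If these bounds hold only for trajectories that are possible under $p$, we truncate the functions to $[0,1]$. Each constraint may have its own cost and budget.

The learner knows $\cS$, $\cA$, $s_0$ and $T$, but not $p$. It collects data only by running episodes from $s_0$, and we count those episodes. The functions $F_k$ are supplied when exploration is over.

\section{Horizon-Free Learning for Safe RL}

\subsection{Extended MDP under a Learned Model}

The extended MDP of \cite{jiang} has states $(s,c)$, where $c$ records the costs accumulated so far. For each of its penalty schemes, with one constraint or several, the objective can be scaled to
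\begin{equation}\tag{\sf\small EMDP}\label{eq:emdp}
\max_\pi\ \bbE_p^\pi\big[F_0(\tau)-\Lambda F(\tau)\big].
\end{equation}
Here $F$ takes values in $[0,1]$ and vanishes on trajectories that respect all budgets, and $\Lambda\ge0$ is the largest penalty. Every policy of the extended MDP is a history-dependent policy of the original one. We therefore learn a kernel on the original states that is accurate for all such policies.

Let $H^2(\mu,\nu)=\frac12\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2=1-\sum_x\sqrt{\mu(x)\nu(x)}$. We call a kernel $\hp$ \emph{$\eps$-faithful} if
\[
H^2\big(P_p^\pi,P_{\hp}^\pi\big)\le\eps\quad\text{for every policy }\pi .
\]
No fixed accuracy in the entries of $\hp$, absolute or relative, implies this. Suppose that each step leads to a state of cost $1$ with probability $x$ and to a state of cost $0$ otherwise, and let $c_{max}=T/2$ with $T$ large. As $x$ moves from $\frac12-10/\sqrt T$ to $\frac12+10/\sqrt T$, the violation probability moves from nearly $0$ to nearly $1$. The learner must make up for this sensitivity by sampling each pair about as often as any policy can use it.

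\subsection{Theoretical Properties}

The results are arranged as follows, and the proofs are in the appendix.
\begin{itemize}
\item[(i)] Lemmas \ref{lm:transfer} and \ref{lm:stable} reduce faithfulness to a reachability problem whose sensitivity does not depend on $T$.
\item[(ii)] Theorem \ref{th:main} is the main result, and Proposition \ref{prop:lower} is the matching lower bound.
\item[(iii)] Theorems \ref{th:cmdp} and \ref{th:emdp} give the consequences for \eqref{eq:cmdp} and \eqref{eq:emdp}.
\end{itemize}

Given $b:\cS\times\cA\to[0,1]$, imagine that each play of a pair $y$ sets off an \emph{alarm} with probability $b(y)$. The alarms use independent coins that the policy does not see. Let $f_q(\pi,b)$ be the probability of at least one alarm under kernel $q$. The first lemma is a Hellinger version of the explore-or-exploit argument of \cite{kearns}; see \cite{foster} for related changes of measure.

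\begin{lemma}\label{lm:transfer}
Suppose that $H^2(q(y),q'(y))\le b(y)$ for all $y$. Then, for every horizon, initial state, policy $\pi$ and set $E$ of trajectories,
\[
P_q^\pi(E\text{ or alarm})\le14\,P_{q'}^\pi(E\text{ or alarm})
\qquad\text{and}\qquad
H^2(P_q^\pi,P_{q'}^\pi)\le8f_{q'}(\pi,b).
\]
\end{lemma}

The largest probability of an alarm within $k$ steps is given by $V_0^{q,b}=0$ and
\begin{equation}\label{eq:bellman}
V_k^{q,b}(s)=\max_a\Big\{b(s,a)+(1-b(s,a))\sum_{s'}q(s'|s,a)V_{k-1}^{q,b}(s')\Big\}.
\end{equation}
The \emph{greedy policy} plays a maximizing action when $k$ steps remain. We call two kernels \emph{$\eta$-close} if each entry of either is at most $1+\eta$ times the same entry of the other.

\begin{lemma}\label{lm:stable}
Let $q$ and $q'$ be $\eta$-close, with $\eta S\le1/2$, and let $k\ge1$.
\begin{itemize}
\item[(a)] The $k$-step greedy policy $\pi$ for $(q,b)$ satisfies $|f_{q'}(\pi,b)-V_k^{q,b}(s_0)|\le4\eta S$. Hence $|V_k^{q',b}(s_0)-V_k^{q,b}(s_0)|\le4\eta S$.
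\item[(b)] $0\le V_k^{q,b}(s)-V_{k-1}^{q,b}(s)\le S/k$ for all $s$.
\end{itemize}
\end{lemma}

So a fixed relative accuracy is enough to plan exploration, although it is not enough to evaluate a chance constraint. Section \ref{sec:alg} builds an algorithm on this.

\begin{theorem}[Horizon-free learning of trajectory laws]\label{th:main}
There are an absolute constant $C$ and an algorithm with the following property. For every finite MDP with a time-independent kernel, every $T$, and all $\eps,\delta\in(0,1/2]$, the algorithm runs at most
\[
C\,\frac{S^2A}{\eps}\,\log^2\frac{SA}{\eps\delta}
\]
episodes and returns a kernel that is $\eps$-faithful with probability at least $1-\delta$. Its running time is polynomial in $S$, $A$, $T$, $1/\eps$ and $\log(1/\delta)$.
\end{theorem}

\begin{proposition}\label{prop:lower}
Let $S\ge4$, $T\ge2$ and $\eps\le10^{-5}$. If an algorithm runs at most $N$ episodes and, for every $p$, returns an $\eps$-faithful kernel with probability at least $3/4$, then $N=\Omega(S^2A/\eps)$.
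\end{proposition}

One faithful kernel serves all constrained problems at once, so there is no union bound over constraints or budgets.

\begin{theorem}[Connection to richly constrained MDPs]\label{th:cmdp}
Let $\hp$ be $(\xi^2/2)$-faithful, and let \eqref{eq:cmdp} be feasible with optimal value $\mathrm{OPT}$.
\begin{itemize}
\item[(a)] Replace $p$ by $\hp$ and each $\alpha_k$ by $(\sqrt{\alpha_k}+\xi)^2$. The new problem is feasible, and each of its optimal policies $\widehat\pi$ satisfies
\[
\bbE_p^{\widehat\pi}[F_0]\ge\mathrm{OPT}-2\xi,\qquad
\bbE_p^{\widehat\pi}[F_k]\le(\sqrt{\alpha_k}+2\xi)^2\quad(k=1,\dots,K).
\]
\item[(b)] Suppose that some policy has $\bbE_p^\pi[F_k]=0$ for all $k\ge1$, and that $\xi\le\frac\eps4\min_k\sqrt{\alpha_k}$ with $\eps\le1$. Use the levels $(\sqrt{\alpha_k}-\xi)^2$ instead. The new problem is feasible, and each of its optimal policies is feasible for \eqref{eq:cmdp} and has $\bbE_p^{\widehat\pi}[F_0]\ge\mathrm{OPT}-2\eps$.
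\end{itemize}
\end{theorem}

By Theorem \ref{th:main}, the hypothesis on $\hp$ is met after $\widetilde O(S^2A/\xi^2)$ episodes. Taking $\xi=\eps/8$ in (a) gives additive error at most $\eps$ in the objective and in every constraint. A worst-case constraint is then violated with probability at most $4\xi^2$.

\begin{theorem}[Connection to the extended MDP]\label{th:emdp}
Suppose that some policy respects all budgets almost surely under $p$. Let $\hp$ be $(\xi^2/2)$-faithful, where $\xi\le\eps/(8\sqrt{1+\Lambda})$ and $\eps\le1$. Then every optimal policy of \eqref{eq:emdp} under $\hp$ is $\eps$-optimal under $p$.
\end{theorem}

\section{Exploration Algorithm}\label{sec:alg}

A standard analysis charges episodes to doublings of visit counts, and a count can double $\log T$ times. Phase I passes through most of these doublings inside single episodes. It ends when no policy is likely to double a count in one more episode. Phase II then refines the estimates. We describe an algorithm that returns a $5600\eps$-faithful kernel; Theorem \ref{th:main} follows by rescaling $\eps$. Pseudocode is in Appendix \ref{app:code}.

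\subsection{Parameters and Estimates}

Let $C_1$ be a large absolute constant, and let $C_0$ be an absolute constant that is large in terms of $C_1$. Put
\[
\eta=\frac{\eps}{8S},\quad \rho=\frac1{24SA},\quad
L=\Big\lceil10\ln\frac{C_0SA}{\eps\delta}\Big\rceil,\quad \Gamma=e^L,\quad
m=\frac{256L}{\eta^2},\quad M=\Big\lceil\frac{C_1S^2AL^2}{\eps}\Big\rceil .
\]
If $\eta T\ge4$, let $T'=\lfloor\eta T\rfloor$ and $\kappa=2/T'$. Otherwise let $T'=0$ and $\kappa=1$. In both cases $\kappa T\le4/\eta$. Each phase is cut off after $M$ episodes.

The following quantities are computed at the start of an episode and stay fixed during it. Let $N(y)$ be the number of plays of $y$ so far. Let $n(y)$ be the largest power of two not exceeding $N(y)$, with $n(y)=0$ if $N(y)=0$. The row $\hp(y)$ is the empirical law of the first $n(y)$ successors of $y$, and is uniform if $n(y)=0$. A state is \emph{unseen}, \emph{rare} or \emph{frequent} at $y$ according as its number of occurrences among these successors is $0$, lies in $[1,m)$, or is at least $m$. Let $u(y)$ be the number of rare states if $n(y)\ge2Sm$, and let $u(y)=S$ otherwise.

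\subsection{Phase I: Finding the Scale of Each Pair}

Modify the process with kernel $q$ so that each step, after the action is chosen, ends in \emph{death} with probability $\kappa$. A \emph{state of} a set $B$ of pairs is a state that occurs in one of its pairs. Let $\phi_q(y,B)$ be the least probability, after playing $y$, of dying before the next arrival at a state of $B$. This is an ordinary reachability problem. Linear programming gives its value and an optimal stationary deterministic policy. We have $\phi_q(y,B)\ge\kappa$ and $\phi_q(y,\emptyset)=1$. Write
\[
\phi(y)=\phi_p(y,\{y\}),\qquad \hphi(y)=\phi_{\hp}(y,\{y\}).
\]
Thus $1/\phi(y)$ is the largest expected number of plays of $y$ before death. Let
\[
B_0=\{y:\ n(y)\hphi(y)<\rho\}
\]
be the set of pairs that appear undersampled. A pair $y$ is \emph{trusted} if $y\notin B_0$ and $\phi_{\hp}(y,B_0)>\rho$.

A \emph{sweep} starts at an untrusted pair $y$, with $B=B_0$, and repeats three steps.
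\begin{enumerate}
\item If $y\in B$, play $y$ exactly $\lceil2\rho/\hphi(y)\rceil$ times and remove it from $B$. Between these plays, return to its state with the policy attaining $\hphi(y)$. If instead $y\notin B$, play it once.
\item If $\phi_{\hp}(y,B)>\rho$, the sweep is \emph{complete}.
\item Otherwise follow the policy attaining $\phi_{\hp}(y,B)$ to a state of $B$, and let $y$ be a pair of $B$ at that state.
\end{enumerate}
Because the first pair is untrusted, a sweep can complete only just after removing a pair from $B$.

Phase I uses the alarm rates
\[
b_1(y)=\begin{cases}\min\{1,\ 56L(u(y)+1)/n(y)\}&\text{if $y$ is trusted,}\\ 1&\text{otherwise.}\end{cases}
\]
It stops if $V_{T-T'}^{\hp,b_1}(s_0)\le\eps$. Otherwise it runs the greedy policy for $T-T'$ steps, and switches to a sweep as soon as that policy selects an untrusted pair. Any remaining steps are arbitrary.

Two facts keep this phase short. First, a trusted pair, or the last pair of a complete sweep, has a count within a factor $\Gamma^{O(S)}$ of $1/\phi(y)$, apart from $O(S^2A)$ exceptional episodes. This leaves $O(SL)$ doublings to pay for at each pair. Second, by Lemma \ref{lm:stable}, frequent successors need not contribute to the alarm rate. On average, each of these doublings then costs a factor $S$ less than in a standard analysis.

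\subsection{Phase II: Refining the Estimates}

Let $G$ be the set of pairs that are trusted when Phase I stops. Phase II keeps all data and uses
\[
b_2(y)=\min\{1,\ SL/n(y)\}\quad(y\in G),\qquad b_2(y)=1\quad(y\notin G).
\]
If $V_T^{\hp,b_2}(s_0)\le700\eps$, it returns $\hp$. Otherwise it runs the $T$-step greedy policy for one episode and repeats.

\section{Conclusion}

In a finite MDP with time-independent transitions, $\widetilde O(S^2A/\eps)$ episodes determine the trajectory laws of all policies to squared Hellinger distance $\eps$, and this is optimal up to logarithms. For normalized criteria, the size of the cost-augmented state space is therefore no statistical obstacle. The result has limitations. We count episodes, each of which still takes $T$ steps. The constraints apply to the returned policy and not to exploration. Exact planning remains NP-hard even with one almost-sure constraint \cite{mcmahan}. Finally, our lower bound concerns faithful models, and a single constraint known in advance may need fewer episodes.

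\appendix

\section{Exploration Pseudocode}\label{app:code}

\begin{algorithm}[H]
\caption{Horizon-free exploration}
\begin{algorithmic}[1]
\FOR{at most $M$ episodes}
\STATE Compute $n$, $\hp$, $u$, $B_0$, the trusted pairs and $b_1$ from the data.
\STATE \textbf{if} $V_{T-T'}^{\hp,b_1}(s_0)\le\eps$ \textbf{then} leave the loop.
\STATE Run the $(T-T')$-step greedy policy. If it selects an untrusted pair, sweep from that pair until the sweep is complete or the episode ends. Finish the episode arbitrarily.
\ENDFOR
\STATE Let $G$ be the set of trusted pairs.
\FOR{at most $M$ episodes}
\STATE Compute $n$, $\hp$ and $b_2$ from the data.
\STATE \textbf{if} $V_T^{\hp,b_2}(s_0)\le700\eps$ \textbf{then} leave the loop.
\STATE Run the $T$-step greedy policy.
\ENDFOR
\STATE Return $\hp$.
\end{algorithmic}
\end{algorithm}

\section{Missing Proofs}

\subsection{Proof of Lemma \ref{lm:transfer}}
\begin{proof}
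Write $f=f_q(\pi,b)$ and $f'=f_{q'}(\pi,b)$. Let $\omega=(s_0,a_0,\dots,s_t,a_t)$, $t<T$, be a partial trajectory with last pair $y_\omega$. Let $P(\omega)$ and $P'(\omega)$ be the probabilities, under $q$ and $q'$, of producing $\omega$ with no alarm before time $t$. Give $\omega$ the weight $\sqrt{P(\omega)P'(\omega)}$. Weight the full trajectories with no alarm in the same way, and let $W$ be their total weight.

The weights at time $0$ sum to one. The one-step extensions of $\omega$ have total weight equal to that of $\omega$ times
\[
(1-b(y_\omega))\big(1-H^2(q(y_\omega),q'(y_\omega))\big)\ge1-2b(y_\omega).
\]
Summing the losses and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:W}
1-W\le2\sum_\omega\sqrt{P(\omega)b(y_\omega)\cdot P'(\omega)b(y_\omega)}\le2\sqrt{ff'} .
\end{equation}
Let $g$ and $g'$ be the two probabilities of ``$E$ or alarm''. Split $W$ according to whether $\tau\in E$. By Cauchy--Schwarz,
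\[
W\le\sqrt{(1-g)(1-g')}+\sqrt{(g-f)(g'-f')}\le1-\frac{g+g'}2+\sqrt{gg'}-\sqrt{ff'} .
\]
With \eqref{eq:W} and $ff'\le gg'$, this yields $g+g'\le4\sqrt{gg'}$. Hence $g\le(2+\sqrt3)^2g'\le14g'$. Taking $E=\emptyset$ gives $f\le14f'$. Finally, $H^2(P_q^\pi,P_{q'}^\pi)\le1-W\le2\sqrt{14}f'\le8f'$.
\end{proof}

\subsection{Proof of Lemma \ref{lm:stable}}
\begin{proof}
Write $V_j=V_j^{q,b}$. By induction, $V_j(s)$ lies in $[0,1]$ and is nondecreasing in $j$.

(a) Let $X_t=1$ if there was an alarm before time $t$, and $X_t=V_{k-t}(s_t)$ otherwise. Put $\Delta_t=X_{t+1}-X_t$. Under $\pi$ and $q$, the process $X$ is a martingale. Now take expectations under $\pi$ and $q'$, and let $\bbE_t$ condition on the past. Since $|q-q'|\le\eta q'$ entrywise,
\begin{equation}\label{eq:drift}
|\bbE_t\Delta_t|\le\eta\,\bbE_t|\Delta_t| .
\end{equation}
We bound $v=\bbE\sum_{t<k}|\Delta_t|$ by a discrete form of Tanaka's local-time formula. Fix a state $s$ and put $Y_t=X_t-V_{k-t}(s)$. With $\mathrm{sgn}(0)=0$,
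\[
|Y_{t+1}|\ge|Y_t|+\mathrm{sgn}(Y_t)\Delta_t+\one\{Y_t=0\}|\Delta_t|-\big(V_{k-t}(s)-V_{k-t-1}(s)\big).
\]
Sum over $t$ and take expectations. The last term telescopes to at most $1$, and $|Y_k|\le1$. By \eqref{eq:drift},
\[
\bbE\sum_t\one\{Y_t=0\}|\Delta_t|\le2+\eta v .
\]
If $\Delta_t\ne0$, there was no alarm before time $t$, so $Y_t=0$ for the choice $s=s_t$. Summing over $s$ gives $v\le S(2+\eta v)$, and so $v\le4S$. Therefore
\[
|f_{q'}(\pi,b)-V_k(s_0)|=|\bbE X_k-X_0|\le\eta v\le4\eta S .
\]
In particular $V_k^{q',b}(s_0)\ge V_k(s_0)-4\eta S$. Exchanging $q$ and $q'$ gives the reverse inequality.

(b) This argument is known; compare \cite{zlcd}. The operator in \eqref{eq:bellman} is nonexpansive in the maximum norm, so $\|V_j-V_{j-1}\|_\infty$ is nonincreasing in $j$. Hence $k\|V_k-V_{k-1}\|_\infty\le\sum_{j\le k}\sum_s(V_j(s)-V_{j-1}(s))\le S$.
\end{proof}

\subsection{Auxiliary Lemmas for Theorem \ref{th:main}}

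Constants in $O(\cdot)$ are absolute and do not depend on $C_0$ or $C_1$. Put $\theta=\eta/8$, so that $m=4L/\theta^2$. For large $C_0$, each of $3Sm$, $SL/\rho$, $\rho^{-2}$ and $M+1$ is at most $\Gamma$.

For each pair $y$, draw in advance an infinite i.i.d.\ sequence from $p(y)$, and let its $i$-th term be the successor at the $i$-th play of $y$. For a power of two $n$ and a set $U\subseteq\cS$, let $k$ be the number of the first $n$ terms that lie in $U$, and let $\mu=np(U|y)$. Call $n$ \emph{mature} for $y$ if
\[
\Gamma^{-7S}\le n\phi(y)\le\Gamma .
\]
Each pair has $O(SL)$ mature powers of two, and they do not depend on the data. We use three conditions, each for all pairs $y$.
\begin{itemize}
\item[(R1)] For every power of two $n$, and every $U$ that is a singleton or a set of the form $\{s':p(s'|y)\le x\}$, we have $|\sqrt k-\sqrt\mu|\le\max\{\sqrt L,\theta\sqrt\mu\}$. Moreover, $k=0$ if $\mu<1/\Gamma$.
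\item[(R2)] For every mature $n$ and every singleton $U$, we have $|\sqrt k-\sqrt\mu|\le\sqrt L$.
\item[(R3)] $N(y)\phi(y)\le\Gamma$ throughout the run.
\end{itemize}
At a given moment we call the data \emph{regular} if these conditions hold for the sample sizes reached so far. Regularity is determined by the past.

\begin{lemma}\label{lm:regular}
Conditions (R1)--(R3) hold with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
The Chernoff bound and the inequality $\mathrm{KL}\ge2H^2$ give $\Pr(|\sqrt k-\sqrt\mu|>x)\le2e^{-x^2}$.

For (R1), fix $y$ and one of the at most $2S$ nonempty sets $U$. The values of $n$ with $\mu<1/\Gamma$ can fail only if $k\ge1$, which has total probability at most $2/\Gamma$. There are $O(L)$ values with $1/\Gamma\le\mu\le L/\theta^2$, and each fails with probability at most $2/\Gamma$. The larger values fail with total probability at most $\sum_{j\ge0}2e^{-2^jL}\le4/\Gamma$. So (R1) fails with probability $O(S^2AL/\Gamma)$. A union bound shows that (R2) fails with probability $O(S^3AL/\Gamma)$.

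For (R3), note that in the process with death, every policy from every state plays $y$ at most $1/\phi(y)$ times in expectation. A play at time $t\le1/(2\kappa)$ occurs before death with probability at least $1/2$. Without death, a block of $\lfloor1/(2\kappa)\rfloor+1$ steps therefore contains at most $2/\phi(y)$ expected plays. An episode is covered by at most $2\kappa T+1\le9/\eta$ blocks, and there are at most $2M$ episodes. By Markov's inequality, (R3) fails with probability at most $36SAM/(\eta\Gamma)$.

For large $C_0$, the three failure probabilities sum to at most $\delta/2$.
\end{proof}

For $n(y)\ge1$, let $h(y)$ be the total probability under $p(y)$ of the states unseen at $y$. The next lemma splits the estimation error into a relative part and a small Hellinger part. Its bound on $h$ is in the spirit of the Good--Turing estimate \cite{good}.

\begin{lemma}\label{lm:rows}
Suppose the data are regular. There is a kernel $p^\circ$, $\eta$-close to $\hp$, such that the following hold for every $y$ with $n=n(y)\ge1$.
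\begin{itemize}
\item[(a)] Every unseen $s'$ has $np(s'|y)\le L$. Every other $s'$ has $\Gamma^{-2}\le p(s'|y)/\hp(s'|y)\le\Gamma^2$.
\item[(b)] $H^2(p(y),p^\circ(y))\le4h(y)+36Lu(y)/n\le56L(u(y)+1)/n$.
\item[(c)] The values of $u(y)$, taken once for each power of two that $n(y)$ has attained, sum to $O(SL)$.
\end{itemize}
\end{lemma}
\begin{proof}
We drop $y$ from the notation and first apply (R1) to singletons.
\begin{itemize}
\item If $k=0$, then $\mu\le L$.
\item If $k\ge m$, then $\theta\sqrt\mu>\sqrt L$, since otherwise $\sqrt k\le\sqrt L/\theta+\sqrt L<\sqrt m$. Hence $(1-\theta)^2\le k/\mu\le(1+\theta)^2$.
\item If $1\le k<m$, then $1/\Gamma\le\mu\le9L/\theta^2\le\Gamma$. Hence $(\sqrt k-\sqrt\mu)^2\le9L$.
\end{itemize}
This proves (a). It also shows that each state is rare for $O(L)$ powers of two. There are $O(L)$ powers of two below $2Sm$, so (c) follows.

Let $U=\{s':p(s')\le L/n\}$, which contains all unseen states. By (R1), each member of $U$ occurs at most $4L<m$ times. So $U$ contains at most $4Lu$ samples. Applying (R1) to $U$ gives
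\[
nh\le np(U)\le\max\big\{L(2\sqrt u+1)^2,\ 4Lu/(1-\theta)^2\big\}\le5L(u+1).
\]
This is the second inequality in (b).

If $n<2Sm$, including $n=0$, let $p^\circ=\hp$ in this row. For $n\ge1$, (R1) gives $2H^2(p,\hp)\le SL/n+\theta^2\le9SL/n$. This proves (b), because $u=S$.

If $n\ge2Sm$, let $Q$ be the set of frequent states, so $\hp(Q)\ge1/2$. Put $p^\circ=\hp$ outside $Q$, and $p^\circ(s')=p(s')\hp(Q)/p(Q)$ on $Q$. The entries of $p^\circ$ and $\hp$ differ by a factor of at most $(1+\theta)^2/(1-\theta)^2\le1+\eta$. Let
\[
w=\sum_{s'\notin Q}\big(\sqrt{p(s')}-\sqrt{\hp(s')}\big)^2\le h+9Lu/n,\qquad x=1-p(Q),\qquad \widehat x=1-\hp(Q)\le\tfrac12 .
\]
The triangle inequality gives $(\sqrt x-\sqrt{\widehat x})^2\le w$. Also
\[
\big|\sqrt{1-x}-\sqrt{1-\widehat x}\big|
=\big|\sqrt x-\sqrt{\widehat x}\big|\,\frac{\sqrt x+\sqrt{\widehat x}}{\sqrt{1-x}+\sqrt{1-\widehat x}}
\le(1+\sqrt2)\sqrt w .
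\]
Thus $2H^2(p,p^\circ)=w+(\sqrt{1-x}-\sqrt{1-\widehat x})^2\le7w$, which proves (b).
\end{proof}

Next consider a directed graph with nonnegative edge weights, some sinks, and at most $S$ other vertices. Each non-sink vertex has an edge of positive weight to a sink $\dagger$. A walk starts at a given vertex and picks outgoing edges in proportion to their weights. Let $z$ be the probability that it ends at $\dagger$. Part (a) below is classical \cite{fw}.

\begin{lemma}\label{lm:network}
(a) If each weight is multiplied by a factor in $[1/g,g]$, then $z$ changes by a factor of at most $g^{2S}$.

(b) Suppose that the weights out of a vertex $x$ sum to one, and that the walk from $x$ never returns to $x$ with probability at least $\psi$. Adding an edge of weight at most $\Gamma\psi$ from $x$ to a sink other than $\dagger$ divides $z$ by at most $1+\Gamma$.
\end{lemma}
\begin{proof}
Fix $x$ and decompose the walk at its first visit to $x$. This gives $z=z_0+z_1\ell_1/\ell_2$, where $z_0,z_1\ge0$ do not depend on the weights out of $x$. Here $\ell_1$ is the sum, over the edges out of $x$, of the weight times the probability of then reaching $\dagger$ before $x$. The sum $\ell_2$ is defined in the same way for reaching any sink before $x$. Both are linear in the weights out of $x$, with nonnegative coefficients.

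For (a), change the weights at one vertex at a time. Each change multiplies $\ell_1/\ell_2$ by a factor in $[g^{-2},g^2]$. In (b), $\ell_1$ is unchanged, while $\ell_2\ge\psi$ increases by at most $\Gamma\psi$.
\end{proof}

\begin{lemma}\label{lm:sweep}
Under any kernel $q$ that is $\eta$-close to $\hp$, a sweep completes within $T'+1$ steps with probability at least $1/2$.
\end{lemma}
\begin{proof}
If $\kappa=1$, then $\phi_{\hp}\equiv1$ and the sweep completes after one play. Otherwise, superimpose independent death at rate $\kappa$. Apart from its final play, the sweep consists of legs. Each leg plays a pair and then follows a stationary policy to a nonempty set of target states. A leg is a walk as in Lemma \ref{lm:network}, with one vertex for the initial play and one for each non-target state. Its probability of death under $q$ is therefore at most $(1+\eta)^{2S}\le2$ times that under $\hp$.

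Each $y\in B_0$ gives rise to fewer than $2\rho/\hphi(y)$ return legs, each fatal with probability at most $2\hphi(y)$. Step 3 gives at most $SA$ legs, each fatal with probability at most $2\rho$. So death occurs during some leg with probability at most $6\rho SA=1/4$.

If the sweep is not complete after $T'+1$ steps, then its first $T'$ steps belong to legs. Death strikes one of them with conditional probability at least $1-e^{-2}>1/2$. Hence the sweep is incomplete after $T'+1$ steps with probability at most $1/2$.
\end{proof}

The next lemma is the central step. Unseen transitions may allow far more returns to $y$ than $\hp$ predicts, but only by a factor that does not depend on $T$.

\begin{lemma}\label{lm:scale}
Suppose the data are regular. Let $B$ be a set of pairs such that every $y'\notin B$ has $n(y')\ge1$ and $h(y')\le\Gamma\hphi(y')$. If $y\notin B$ and $\phi_{\hp}(y,B)>\rho$, then
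\[
\phi(y)\ge\Gamma^{-7S}\,\hphi(y)/\rho .
\]
In particular, $n(y)$ is mature for every trusted pair $y$.
\end{lemma}
\begin{proof}
Write $y=(s,a)$. Let $\pi$ be a stationary deterministic policy attaining $\phi(y)$ under $p$. Its action at $s$ plays no role in returning to $s$, so we take $\pi(s)=a$. Let $X=\{x:(x,\pi(x))\in B\}$. Then $s\notin X$.

Run $\pi$ from $s$ under $\hp$, with death. Let $z$ be the probability of dying before arriving at $X\cup\{s\}$. Let $\beta$ be the probability of returning to $s$ before dying or reaching $X$. The probability of dying before reaching $X$ is $z/(1-\beta)$. It exceeds $\rho$, because all states in $X$ are states of $B$. Since $1-\beta\ge\hphi(y)$, we get $z\ge\rho\hphi(y)$.

Represent $z$ as in Lemma \ref{lm:network}. The non-sink vertices are a starting copy of $s$ and the states outside $X\cup\{s\}$. The sinks are $\dagger$ and the states in $X\cup\{s\}$. A vertex $x$, with pair $y_x=(x,\pi(x))\notin B$, has weight $\kappa$ to $\dagger$ and weight $(1-\kappa)\hp(s'|y_x)$ to each $s'$. We modify this graph in two stages.

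First, one vertex at a time, add an edge of weight $(1-\kappa)h(y_x)$ from $x$ to a new sink. Just before this addition, the walk from $x$ returns to $x$ with probability at most $1-\hphi(y_x)$, since sinks and earlier additions only make a return less likely. By Lemma \ref{lm:network}(b), this stage divides $z$ by at most $(1+\Gamma)^S$.

Second, replace $\hp(s'|y_x)$ by $p(s'|y_x)$ for all rare and frequent $s'$. By Lemmas \ref{lm:rows}(a) and \ref{lm:network}(a), this divides $z$ by at most $\Gamma^{4S}$.

The final graph describes $\pi$ under $p$, stopped at $X\cup\{s\}$ and at every unseen transition. Its probability of death is at most $\phi(y)$. Therefore
\[
\phi(y)\ge\rho\,(1+\Gamma)^{-S}\Gamma^{-4S}\hphi(y)\ge\Gamma^{-7S}\hphi(y)/\rho .
\]

For the last claim, take $B=B_0$. Every $y'\notin B_0$ has $n(y')\ge\rho/\hphi(y')>0$. Lemma \ref{lm:rows}(a) then gives $h(y')\le SL/n(y')\le\Gamma\hphi(y')$. So a trusted pair has $n(y)\phi(y)\ge\Gamma^{-7S}$, and (R3) supplies the upper bound.
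\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{proof}
We use the following standard bound once in each phase. Let $Z_1,\dots,Z_M\in[0,1]$ be adapted, with conditional means $\bar Z_i$. The process $\exp\big(\sum_{i\le j}(\bar Z_i/2-Z_i)\big)$ is a supermartingale. So, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:mart}
\sum_i\bar Z_i\le2\sum_iZ_i+2L .
\end{equation}
We set $Z_i=0$ once the phase has stopped. By Lemma \ref{lm:regular}, conditions (R1)--(R3) and both instances of \eqref{eq:mart} hold with probability at least $1-\delta$. Below, $\nu(y)$ is the number of plays of $y$ in the episode under discussion.

\medskip\noindent\emph{Step 1: an episode of Phase I makes progress.}
Let $p^\circ$ be given by Lemma \ref{lm:rows} at the start of the episode, with $p^\circ=\hp$ if the data are not regular. Let $b^\circ(y)=H^2(p(y),p^\circ(y))$, and define
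\[
Z^{(1)}=\min\Big\{1,\sum_{y\text{ trusted}}\nu(y)b_1(y)\Big\},\quad
Z^{(2)}=\min\Big\{1,\sum_y\nu(y)b^\circ(y)\Big\},\quad
Z^{(3)}=\one\{\text{a sweep completes}\}.
\]
Condition on a past with regular data, and let $\pi$ be the greedy policy. Since the phase has not stopped, Lemma \ref{lm:stable}(a) gives $f_{p^\circ}(\pi,b_1)\ge\eps-4\eta S=\eps/2$. By Lemma \ref{lm:rows}(b), $b^\circ\le b_1$. So Lemma \ref{lm:transfer} gives $f_p(\pi,b_1)\ge\eps/28$. The episode follows $\pi$ until $\pi$ selects an untrusted pair. Hence
\[
\eps/28\le\bbE Z^{(1)}+\Pr(\text{a sweep starts}).
\]
Now condition on the start of a sweep. Apply Lemma \ref{lm:transfer} to the next $T'+1$ steps, with kernels $p^\circ$ and $p$ and rates $b^\circ$. By Lemma \ref{lm:sweep}, under $p$ the sweep completes or sets off an alarm with probability at least $1/28$. Thus $\Pr(\text{a sweep starts})\le28\,\bbE[Z^{(2)}+Z^{(3)}]$, and
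\begin{equation}\label{eq:progress}
\bbE\big[Z^{(1)}+Z^{(2)}+Z^{(3)}\big]\ge\eps/784 .
\end{equation}

\medskip\noindent\emph{Step 2: under (R1)--(R3), the total progress is $O(S^2AL^2)$.}
Fix $y$ and a power of two $n$, and consider the episodes that start with $n(y)=n$. They share the same value of $u(y)$. Excluding the last of them, they contain fewer than $n$ plays of $y$ in total. So, for $x\ge1$ or $x=0$, summing over these episodes gives
\begin{equation}\label{eq:epoch}
\sum\min\{1,\ \nu(y)x/n\}\le2x .
\end{equation}

For $Z^{(1)}$, use \eqref{eq:epoch} with $x=56L(u(y)+1)$. By Lemma \ref{lm:scale}, only the $O(SL)$ mature values of $n$ contribute. With Lemma \ref{lm:rows}(c), each pair contributes $O(SL^2)$.

For $Z^{(2)}$, the episodes with $n(y)=0$ contribute at most $1$ for each pair. In the others, $b^\circ(y)\le4h(y)+36Lu(y)/n(y)$. The second term contributes $O(SL^2)$ for each pair, by \eqref{eq:epoch} and Lemma \ref{lm:rows}(c). For the first term, fix $s'$ with $p(s'|y)>0$. An episode that starts with $s'$ unseen at $y$ starts with $N(y)<2L/p(s'|y)$. Over these episodes, the sum of $\min\{1,4\nu(y)p(s'|y)\}$ is therefore at most $8L+1$. So the first term contributes $O(SL)$ for each pair.

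For $Z^{(3)}$, let $n^+$ denote the value of $n$ after the episode. Call the episode \emph{novel} if it plays a pair for the first time, or if
\[
n(y)p(s'|y)\le L<n^+(y)p(s'|y)\quad\text{for some $y$ and $s'$.}
\]
There are at most $SA+S^2A$ novel episodes. Consider an episode that is not novel and in which a sweep completes. Let $B$ be the final set of the sweep and $y$ its last pair. The symbols $\hp$, $\hphi$ and $h$ refer to the start of the episode.

Every $y'\notin B$ either lies outside $B_0$ or was played at least $2\rho/\hphi(y')$ times. In both cases $n^+(y')\hphi(y')\ge\rho$. Since the episode is not novel, we also have $n(y')\ge1$, and every state $s'$ unseen at $y'$ satisfies $n^+(y')p(s'|y')\le L$. Thus
\[
h(y')\le SL/n^+(y')\le\Gamma\hphi(y').
\]
Lemma \ref{lm:scale} now applies to $B$ and $y$. Together with (R3), it shows that $n^+(y)$ is mature. Since $y\in B_0$, we also have $n(y)<\rho/\hphi(y)\le n^+(y)$. So the episode raises some $n(y)$ to a new mature value. This can happen $O(S^2AL)$ times in total.

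\medskip\noindent\emph{Step 3: the outcome of Phase I.}
Apply \eqref{eq:mart} to $(Z^{(1)}+Z^{(2)}+Z^{(3)})/3$. If Phase I ran all $M$ episodes, then \eqref{eq:progress} and Step 2 would give $M\eps=O(S^2AL^2)$. This is false for large $C_1$, so the phase stops by its test.

Let $\hp$, $p^\circ$, $b_1$ and $n_1=n$ have their values at that moment. By Lemma \ref{lm:stable}(b),
\[
V_T^{\hp,b_1}(s_0)\le\eps+ST'/(T-T')\le\eps+2\eta S .
\]
By Lemma \ref{lm:stable}(a), $V_T^{p^\circ,b_1}(s_0)\le\eps+6\eta S\le2\eps$. By Lemma \ref{lm:transfer}, $f_p(\pi,b_1)\le28\eps$ for every $T$-step policy $\pi$.

Call an episode \emph{ordinary} if it plays only pairs in $G$ and has $\nu(y)\le n_1(y)$ for all $y$. We have $b_1(y)\ge1/n_1(y)$ on $G$ and $b_1=1$ elsewhere. So a trajectory that is not ordinary sets off a $b_1$-alarm with probability at least $1-1/e$. Therefore
\begin{equation}\label{eq:ordinary}
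P_p^\pi(\text{not ordinary})\le45\eps\quad\text{for every policy }\pi .
\end{equation}

\medskip\noindent\emph{Step 4: Phase II.}
While the data are regular, $n(y)$ is mature for every $y\in G$, by Lemma \ref{lm:scale}, the inequality $n(y)\ge n_1(y)$, and (R3). By (R2), the current estimate then satisfies
\begin{equation}\label{eq:b2}
H^2(p(y),\hp(y))\le b_2(y)\quad\text{for all }y .
\end{equation}
For an episode of Phase II, let $Z=\one\{\text{ordinary}\}\cdot\min\{1,\sum_y\nu(y)b_2(y)\}$. Given a past with regular data, Lemma \ref{lm:transfer} shows that the greedy policy has $f_p(\pi,b_2)\ge700\eps/14=50\eps$. By \eqref{eq:ordinary}, $\bbE Z\ge5\eps$.

For $y\in G$, let $\widetilde n(y)$ be $n_1(y)$ plus the number of plays of $y$ in the earlier ordinary episodes of Phase II. Then $\widetilde n(y)\le N(y)<2n(y)$. In an ordinary episode $\nu(y)\le\widetilde n(y)$, so
\[
\frac{\nu(y)}{n(y)}\le\frac{2\nu(y)}{\widetilde n(y)}\le4\ln\Big(1+\frac{\nu(y)}{\widetilde n(y)}\Big).
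\]
Over the ordinary episodes, the right side telescopes to at most $4\ln(M+1)\le4L$. Hence $\sum Z\le4S^2AL^2$. By \eqref{eq:mart}, for large $C_1$ this phase also stops by its test.

At that moment, \eqref{eq:b2} and Lemma \ref{lm:transfer} give, for every policy $\pi$,
\[
H^2(P_p^\pi,P_{\hp}^\pi)\le8f_{\hp}(\pi,b_2)\le8V_T^{\hp,b_2}(s_0)\le5600\eps .
\]
The algorithm runs at most $2M$ episodes. Each requires one backward induction \eqref{eq:bellman} and $O(SA)$ linear programs of polynomial size. Replacing $\eps$ by $\eps/5600$ proves the theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}
We use Assouad's method. Let $k=\lfloor(S-1)/3\rfloor$ and $\zeta=40\sqrt{2\eps}\le1/2$. From $s_0$, every action leads to a uniformly random state among $x_1,\dots,x_k$. From $(x_i,a)$, the process moves to the absorbing state $z_{j,\pm}$, $j\le k$, with probability $(1\pm\zeta\sigma_{iaj})/(2k)$. The $k^2A$ signs $\sigma_{iaj}$ are independent and uniform.

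Under the uniform policy, the paths through $(x_i,a,z_{j,+})$ and $(x_i,a,z_{j,-})$ have probabilities that differ by $\zeta\sigma_{iaj}/(k^2A)$. Estimate $\sigma_{iaj}$ by the sign of the same difference under $\hp$. Each wrong estimate contributes at least $\zeta/(k^2A)$ to the $\ell_1$ distance between the two trajectory laws. If $\hp$ is $\eps$-faithful, this distance is at most $2\sqrt{2\eps}$, so at most a fraction $1/20$ of the estimates are wrong. The expected fraction of wrong estimates is thus at most $1/20+1/4=3/10$.

Flipping $\sigma_{iaj}$ changes only the row of $(x_i,a)$, by a KL divergence of at most $3\zeta^2/k$. Each episode samples exactly one of these $kA$ rows, once. By the chain rule, the KL divergence between the laws of the data before and after a flip, averaged over $\sigma$ and $(i,a,j)$, is at most $3\zeta^2N/(k^2A)$. By the inequalities of Pinsker and Jensen, the expected fraction of wrong estimates is at least
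\[
\frac12\Big(1-\sqrt{3\zeta^2N/(2k^2A)}\Big).
\]
Comparing the two bounds gives $N\ge k^2A/(10\zeta^2)=\Omega(S^2A/\eps)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:cmdp}}
\begin{proof}
For every $\pi$, we have $\|\sqrt{P_p^\pi}-\sqrt{P_{\hp}^\pi}\|_2\le\xi$. For any $F$ with values in $[0,1]$, the triangle inequality and Cauchy--Schwarz give, respectively,
\begin{equation}\label{eq:sqrt}
\Big|\sqrt{\bbE_p^\pi F}-\sqrt{\bbE_{\hp}^\pi F}\Big|\le\xi
\qquad\text{and}\qquad
\big|\bbE_p^\pi F-\bbE_{\hp}^\pi F\big|\le\xi .
\end{equation}
The set of policies is compact, so feasible problems have optimal solutions. Let $\pi^*$ be optimal for \eqref{eq:cmdp}.

(a) By \eqref{eq:sqrt}, $\pi^*$ is feasible for the new problem and has value at least $\mathrm{OPT}-\xi$ there. Applying \eqref{eq:sqrt} to $\widehat\pi$ gives both claims.

(b) Let $\pi'$ follow $\pi^*$ with probability $1-\eps$, and otherwise follow a policy with $\bbE_p^\pi F_k=0$ for all $k\ge1$. Then
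\[
\sqrt{\bbE_p^{\pi'}F_k}\le\sqrt{(1-\eps)\alpha_k}\le\sqrt{\alpha_k}-2\xi .
\]
By \eqref{eq:sqrt}, $\pi'$ is feasible for the new problem and has value at least $\mathrm{OPT}-\eps-\xi$ there. Applying \eqref{eq:sqrt} to $\widehat\pi$ gives $\bbE_p^{\widehat\pi}F_k\le\alpha_k$ and $\bbE_p^{\widehat\pi}F_0\ge\mathrm{OPT}-\eps-2\xi\ge\mathrm{OPT}-2\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{th:emdp}}
\begin{proof}
Problem \eqref{eq:emdp} is equivalent to minimizing the expectation of $J=(1-F_0+\Lambda F)/(1+\Lambda)$, which takes values in $[0,1]$. Let $J^*$ be the minimum under $p$. A policy that respects all budgets shows that $J^*\le1/(1+\Lambda)$. If $\widehat\pi$ is optimal under $\hp$, two applications of \eqref{eq:sqrt} give $\sqrt{\bbE_p^{\widehat\pi}J}\le\sqrt{J^*}+2\xi$. The loss of $\widehat\pi$ in \eqref{eq:emdp} is therefore
\[
(1+\Lambda)\big(\bbE_p^{\widehat\pi}J-J^*\big)\le4\xi\sqrt{1+\Lambda}+4\xi^2(1+\Lambda)\le\eps .\qedhere
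\]
\end{proof}

\end{document}
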